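\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, geometry, hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\title{On the Diameter of an Iterated 2-Sum of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diameters of Iterated 2-Sums}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The 2-sum couples two polyhedra through one linking equation. Borgwardt, Grewe, and Lee bounded its combinatorial diameter by a quadratic function of the diameters of the summands, and they asked what happens when the operation is iterated. For $N$ summands of diameter at most $D$, where the right-hand sides of the linking equations may vary, repeated use of their theorem yields a power of $D$ whose exponent is at least $N$.

We prove that if every summand takes part in at most $\Delta$ links, then the diameter is $O_\Delta(ND^{\Delta+1})$. In particular, it is $O(ND^3)$ for a staircase. Without a bound on the degree, the exponent is at most $\lfloor\log_2N\rfloor+1$. We construct examples showing that the first exponent is within $1$ of the best possible, and that the second is best possible up to a constant factor. So the quadratic bound fails for staircases, and no polynomial in $N$ and $D$ bounds the diameter of all iterated 2-sums. We also derive a bound for 3-sums.
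\end{abstract}

\section{Introduction}\label{sec:intro}

The vertices and bounded edges of a pointed polyhedron form a connected graph, whose diameter is called the \emph{(combinatorial) diameter} of the polyhedron. The simplex method moves in this graph, so a polynomial pivot rule can exist only if diameters are polynomial in the number of facets $f$ and the dimension $\mathfrak d$.

Whether they are is open. The bound $f-\mathfrak d$ proposed by Hirsch is false \cite{kw,santos}. The quasi-polynomial bound $f^{\log_2\mathfrak d+2}$ of Kalai and Kleitman \cite{kk} has been refined several times \cite{lgy,suk,todd}. Polynomial bounds are known when the subdeterminants are small \cite{bseh}, and for the relaxation in which one may walk along circuits \cite{natura}.

A complementary approach is to ask how diameters behave when a large system is assembled from small ones. Borgwardt, Grewe, and Lee proved an additive bound for the parallel connection of two polyhedra, as well as bounds for the series connection under further hypotheses \cite{bgl-sp}. In \cite{bgl}, the work closest to ours, they treated the \emph{2-sum}, in which two systems share a single equation. Their main theorem says that the diameter of a 2-sum is at most quadratic in the diameters of the two systems, each taken with and without the shared row and maximized over right-hand sides.

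In its natural uses, the 2-sum is applied many times. A planning model in which one resource is passed from each period to the next is a path of 2-sums, which we call a \emph{staircase}. The 2-sums in Seymour's decomposition of regular matroids \cite{seymour} are arranged in trees. The iterated operation is raised as a direction for research in \cite[Section 4]{bgl}. The difficulty is that the bound for two summands squares the diameter at each level of a recursion. With $N$ summands there are at least $\log_2N$ levels, and so the resulting exponent is at least $N$.

In this paper, we extend the main theorem of \cite{bgl} to any number of summands and determine the correct order of the exponent. Let $R$ be obtained by linking $N$ summands along a tree of maximum degree at most $\Delta$. Let $D$ bound the diameters of the summands when any of their linking rows are fixed at arbitrary values. We prove that
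\[
 d(R)\le C_\Delta\,N\,D^{\Delta+1}
 \qquad\text{and}\qquad
 d(R)\le C'_N\,D^{\lfloor\log_2N\rfloor+1},
\]
where $C_\Delta$ depends only on $\Delta$, and $C'_N$ only on $N$. For $N=2$, both bounds are quadratic, as in \cite{bgl}. For a staircase of any length, the first is $O(ND^3)$.

Neither exponent can be lowered by much. For $\Delta\ge2$, the first bound is false with any exponent below $\Delta+\frac1{\Delta+1}$, whatever the dependence on $N$. For staircases, this rules out all exponents below $7/3$. The second bound is false with any exponent below $\frac13\ln N$. Thus the best exponent is $\Delta+O(1)$ in terms of the degree and $\Theta(\log N)$ in terms of the number of summands.

\subsection{Outline}

The rest of Section \ref{sec:intro} defines iterated 2-sums and introduces \emph{ladders}, a substitute for edge walks whose cost is additive under 2-sums. Section \ref{sec:upper} contains the two upper bounds (Theorems \ref{thm:degree} and \ref{thm:log}). Section \ref{sec:lower} contains the lower bounds (Theorem \ref{thm:lower}). In Section \ref{sec:3sum} we turn to 3-sums, and Section \ref{sec:outlook} lists the questions that remain.

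\subsection{Notation and Terminology}

All polyhedra are pointed, and they need not be simple. An \emph{edge} is a one-dimensional face, bounded or not. We write $d(X)$ for the diameter of $X$, with $d(\emptyset)=0$. To avoid confusion, the vertices and edges of a tree are called \emph{nodes} and \emph{links}.

\begin{defi}[Iterated 2-Sum]\label{def:sum}
Let $T$ be a tree with $N$ nodes. For each node $v$, let $P_v=\{x_v:A_vx_v=c_v,\ x_v\ge0\}$. An iterated $2$-sum over $T$ with summands $P_v$ is a polyhedron
\[
 R=\Big\{(x_v)\in\prod_vP_v\ :\ a_{u,e}x_u+a_{v,e}x_v=c_e\ \text{ for each link } e=uv\Big\},
\]
where $a_{u,e},a_{v,e}$ are row vectors and $c_e\in\R$.
\end{defi}

For $N=2$, this is the form to which every 2-sum is reduced in \cite[Equation (1)]{bgl}. In general, each link exhibits $R$ as such a 2-sum of two smaller iterated 2-sums. We rewrite the equation of $e=uv$ as $t_{u,e}(x_u)=t_{v,e}(x_v)$ with affine functions $t_{u,e}$ and $t_{v,e}$, which we call \emph{ports}. Every pointed polyhedron is affinely isomorphic to one in standard form. So we may take arbitrary pointed polyhedra with ports as summands.

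A \emph{box restriction} of a polyhedron with ports is obtained by confining each port to a closed interval. Points, half-lines, and $\R$ count as intervals. If every interval is a point or $\R$, the restriction is a \emph{slice}. Let $D_v$ and $\delta_v$ be the smallest positive integers that bound the diameters of all slices and of all box restrictions of $P_v$, respectively, and set $D:=\max_vD_v$.

A slice of $P_v$ is a standard-form polyhedron whose matrix is $A_v$ with some of the rows $a_{v,e}$ appended. The bounds in \cite{bgl} use the maximum diameter for these matrices over \emph{all} right-hand sides. We vary only the right-hand sides of the appended rows, so our upper bounds hold for that larger parameter too.

When one port $s$ of $X$ is singled out, we call $s(p)$ the \emph{level} of $p$. We write $X[I]:=\{p\in X:s(p)\in I\}$ and $X[\tau]:=X[\{\tau\}]$.

It is convenient to measure distances between points that are not vertices. For $p,q\in X$, let $d_X(p,q)$ be the minimum of $\sum_id(F_i)$ over all families of faces $F_i$ of $X$ whose union contains a curve from $p$ to $q$. Two faces that meet have a common vertex, so this is the usual distance when $p$ and $q$ are vertices. The function $d_X$ satisfies the triangle inequality. If $p$ and $q$ lie in a face $F$, then $d_X(p,q)\le d_F(p,q)\le d(F)$.

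\subsection{Rungs and Ladders}

Let $X$ have a port $s$. A \emph{rung} is a nonempty face on which $s$ is injective, that is, a vertex or an edge on which $s$ is not constant. A point is \emph{anchored} if it lies on a rung. Every vertex $p$ of a slice $X[\tau]$ is anchored, because $s$ is injective on the smallest face of $X$ that contains $p$.

The interval of levels of a rung corresponds to the \emph{band} of \cite{bgl}. The idea of replacing an excursion out of a band by a ``jump'' inside a slice is also due to that paper. Our first lemma is the argument of \cite[Lemma 5 and Theorem 2]{bgl} in the present language.

\begin{lem}\label{lem:box}
For each node $v$, we have $\delta_v\le3^{\deg v}(D_v+1)$.
\end{lem}

\begin{proof}
Let $X$ have a port $s$, and let $I$ be an interval with ends $l<u$. An infinite end gives an empty slice. Two vertices of $X[I]$ are anchored in $X$, so they are joined by a curve that is covered by at most $d(X)+2$ faces of $X$ of dimension at most one. Each excursion of this curve out of $X[I]$ begins and ends on the same level, $l$ or $u$. Replace it by a straight segment. The new curve is covered by the faces $X[l]$ and $X[u]$ of $X[I]$ and by at most $d(X)+2$ faces of diameter at most one. Hence
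\[
 d(X[I])\le d(X)+d(X[l])+d(X[u])+2.
\]
Let $b_k$ be the largest diameter of a box restriction of $P_v$ in which at most $k$ intervals are neither a point nor $\R$. Then $b_0\le D_v$ and $b_k+1\le3(b_{k-1}+1)$, which proves the claim.
\qed
\end{proof}

When $X$ is part of a larger system, the rest of the system confines $s$ to a band that we do not know in advance. We therefore price a jump by its cost in the worst band. For $p,q\in X$ on the same level $\tau$, let
\[
 J_X(p,q):=\max\{d_{X[I]}(p,q): I\text{ is a closed interval containing }\tau\}.
\]
This function satisfies the triangle inequality, and $d_X(p,q)\le J_X(p,q)$.

\begin{defi}[Ladder]
Fix an integer $\omega\ge1$. A ladder in $X$ is a sequence of points with weakly monotone levels in which each step $p,q$ is
\begin{itemize}
\item a \emph{jump}, of cost $J_X(p,q)$, where $s(p)=s(q)$; or
\item a \emph{climb}, of cost $\omega$, where $s(p)\ne s(q)$ and $p,q$ lie on a common edge.
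\end{itemize}
We write $\ell_X(p,q)$ for the least total cost of a ladder from $p$ to $q$, and set it to $\infty$ if there is none. In particular, $\ell_X(p,p)=0$.
\end{defi}

Ladders can be concatenated as long as the levels stay monotone. A ladder in a face $F$ of $X$ is a ladder in $X$ of no greater cost, because $F[I]$ is a face of $X[I]$. For distinct points on one level, $\ell_X=J_X$.

\begin{lem}\label{lem:cut}
Let $p,q\in X$ be anchored, with $\ell_X(p,q)<\infty$.
\begin{enumerate}
\item[(i)] Some cheapest ladder from $p$ to $q$ consists of anchored points and has at most one more jump than it has climbs. We call such a ladder \emph{reduced}.
\item[(ii)] For every monotone sequence $s(p)=\tau_0,\dots,\tau_h=s(q)$ with $h\ge1$, there are anchored points $p=p^0,\dots,p^h=q$ on these levels such that
$\sum_j\ell_X(p^{j-1},p^j)\le\ell_X(p,q)+h\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
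In a cheapest ladder, merge consecutive jumps by the triangle inequality. Every intermediate point is then an end of a climb, and hence anchored. This gives (i). A level $\tau_j$ that does not occur in this ladder lies strictly inside a climb. Splitting the climb there creates an anchored point and adds $\omega$ to the cost. This gives (ii).
\qed
\end{proof}

\section{Diameter Bounds for the Iterated 2-Sum}\label{sec:upper}

We will root the tree and build ladders from the leaves upward. The three lemmas that precede Theorem \ref{thm:degree} deal with a single node. Their outcome is that the costs of the children are inherited with coefficient exactly one.

We use the following setting. The polyhedron $P$ has ports $s,t_1,\dots,t_r$, and all its box restrictions have diameter at most $\delta$, where $\delta\ge\omega$. Each of $Y_1,\dots,Y_r$ has one port $s_i$. Their \emph{join} is
\[
 X:=\{(x,y_1,\dots,y_r)\in P\times Y_1\times\dots\times Y_r:\ t_i(x)=s_i(y_i)\text{ for all }i\},
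\]
with port $s(x)$. A point of $X$ is \emph{admissible} if each $y_i$ is anchored in $Y_i$.

Let $F$ be a rung of $Y_i$. The points of $X$ with $y_i\in F$ form a face, on which $y_i$ is an affine function of $x$. This face is isomorphic to the join of $P\cap\{t_i\in s_i(F)\}$ with the other $Y_j$. Passing to it is called \emph{freezing} $Y_i$. Freezing lowers $r$ by one and preserves the hypothesis on box restrictions.

We begin by lifting a jump from $Y_i$ to $X$.

\begin{lem}\label{lem:jump}
Let $z,z'\in X$ be admissible points that differ only in their components $y_i,y_i'\in Y_i$. Then
\[
 J_X(z,z')\le J_{Y_i}(y_i,y_i')+2\delta.
\]
The term $2\delta$ can be omitted if their common component $x$ lies on a face of $P$ on which $t_i$ is injective.
\end{lem}

\begin{proof}
Fix an interval $I$ containing $s(x)$, and freeze each $Y_j$ with $j\ne i$ on a rung through $y_j$. This yields a face of $X[I]$ that contains $z$ and $z'$. We identify it with the join of $Y_i$ and a box restriction $P'$ of $P$.

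Let $\hat x$ be a vertex of $P'\cap\{t_i=t_i(x)\}$. It lies on a face $G$ of $P'$ on which $t_i$ is injective. The points of the join whose first component is in $G$ form a face isomorphic to $Y_i[t_i(G)]$. So the distance between $(\hat x,y_i)$ and $(\hat x,y_i')$ is at most $J_{Y_i}(y_i,y_i')$. Freezing $Y_i$ on a rung through $y_i$ shows that $(x,y_i)$ and $(\hat x,y_i)$ lie in a face of diameter at most $\delta$. The same holds for $y_i'$. This proves the inequality.

Under the additional hypothesis, intersect the given face of $P$ with $P'$ to obtain $G$, and take $\hat x=x$.
\qed
\end{proof}

The next lemma makes a walk monotone in several ports at once. The price is that some steps leave the graph of $P$, but each such step keeps a port constant.

\begin{lem}\label{lem:monotone}
Let $f=(f_1,\dots,f_k)$ consist of $k\ge1$ of the ports of $P$, and let $x,x'\in P$. There is a sequence $x=x^0,\dots,x^h=x'$ in $P$ with $1\le h\le2\delta+1$, along which each $f_i$ is monotone, such that in each step either some $f_i$ has the same value at both ends, or both ends lie on a common edge of $P$.
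\end{lem}

\begin{proof}
After changing signs, assume $f(x)\le f(x')$. Let $P':=P\cap\{f(x)\le f\le f(x')\}$. The sets $\{f=f(x)\}$ and $\{f=f(x')\}$ are nonempty faces of $P'$. Hence $P'$ has an edge walk $w^0,\dots,w^m$ with $m\le\delta$, $f(w^0)=f(x)$, and $f(w^m)=f(x')$.

Suppose that the sequence has been built up to a point $p$ with $f(p)=f(w^j)$. Initially, $p=x$ and $j=0$. If $f(p)$ and $f(x')$ agree in some coordinate, append $x'$ and stop. Otherwise, let $j'>j$ be the least index such that $f(w^{j'})$ exceeds $f(p)$ strictly in every coordinate. It exists because $m$ has this property. As $j'-1$ does not, the segment $[w^{j'-1},w^{j'}]$ contains a point $w$ with $f(w)\ge f(p)$ and equality in some coordinate. Let $\bar w$ be the last point on the segment from $p$ to $w$ with $f(\bar w)\le f(w^{j'})$. Append $\bar w$ and $w^{j'}$, and continue with $p=w^{j'}$.

We have $f(p)\le f(\bar w)\le f(w^{j'})\le f(x')$, and the step from $p$ to $\bar w$ keeps a coordinate of $f$ constant. If $\bar w\ne w$, then so does the step from $\bar w$ to $w^{j'}$, by the choice of $\bar w$. If $\bar w=w$, then this step lies on an edge of $P'$. Either some $f_i$ is constant on that edge, or no box constraint is tight in its relative interior, in which case it is contained in an edge of $P$. Each round appends two points and increases $j$, so $h\le2\delta+1$.
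\qed
\end{proof}

For admissible points $z=(x,y_1,\dots,y_r)$ and $z'=(x',y_1',\dots,y_r')$, set
\[
 c(z,z'):=\sum_{i=1}^r\ell_{Y_i}(y_i,y_i').
\]
In the bounds below we may assume that this sum is finite.

\begin{lem}\label{lem:additive}
For admissible $z,z'\in X$, we have
\[
 d_X(z,z')\le c(z,z')+(6\delta)^{r+1}
 \qquad\text{and}\qquad
 \ell_X(z,z')\le c(z,z')+(6\delta)^{r+2}.
\]
\end{lem}

\begin{proof}
For the first inequality, the \emph{relevant} ports are $t_1,\dots,t_r$. For the second, they are $s,t_1,\dots,t_r$. If $k$ is the number of relevant ports, both inequalities claim the bound $c(z,z')+(6\delta)^{k+1}$. We prove them together by induction on $k$. The \emph{cost} of a move means its $d_X$-value in the first case and its $\ell_X$-value in the second. For $k=0$, we have $X=P$ and $d_X\le\delta$.

Let $k\ge1$. Apply Lemma \ref{lem:monotone} to the relevant ports, and then apply Lemma \ref{lem:cut}(ii) in each $Y_i$ to the levels $t_i(x^0),\dots,t_i(x^h)$. We obtain admissible points $z=z^0,\dots,z^h=z'$ with first components $x^j$. The numbers $c_j:=c(z^{j-1},z^j)$ satisfy
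\[
 \sum_jc_j\le c(z,z')+hr\delta.
\]
We claim that the move from $z^{j-1}$ to $z^j$ costs at most $c_j+2\delta+(6\delta)^k$.

\emph{Case 1: $t_i(x^{j-1})=t_i(x^j)$ for some $i$.} The two $Y_i$-components are on the same level. If they differ, move from the first to the second by Lemma \ref{lem:jump}. This costs at most the $i$-th term of $c_j$ plus $2\delta$. Then freeze $Y_i$ on a rung through the second. There are now $k-1$ relevant ports. By induction, the rest of the move costs at most the other terms of $c_j$ plus $(6\delta)^k$.

\emph{Case 2: $s$ is relevant and $s(x^{j-1})=s(x^j)$.} We use a single jump. For every interval $I$ containing this level, $X[I]$ is the join of $P\cap\{s\in I\}$ with $Y_1,\dots,Y_r$. The first inequality, which has $r=k-1$ relevant ports, applies to it. Thus $J_X(z^{j-1},z^j)\le c_j+(6\delta)^k$.

\emph{Case 3: every relevant port changes.} Then $x^{j-1}$ and $x^j$ lie on an edge $G$ of $P$ on which each relevant port is injective. Take a reduced ladder between the two components in each $Y_i$. Move $x$ along $G$ from $x^{j-1}$ to $x^j$, and let each $y_i$ follow its ladder on the level $t_i(x)$. When the level of a jump is reached, we pause and perform that jump; simultaneous jumps are performed one after another. All points that we meet are admissible. By the last part of Lemma \ref{lem:jump}, each jump costs no more in $X$ than in $Y_i$.

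Suppose the $r$ ladders have $m$ climbs in total. The ends of the climbs divide $[x^{j-1},x^j]$ into at most $\max\{1,m\}$ pieces. Within a piece, each $y_i$ stays on one rung. So we move in a face of $X$ that projects injectively into $G$, that is, along an edge of $X$. The piece therefore has distance at most $1\le\omega$, and it is a climb if $s$ is relevant. The total cost is at most $c_j+\omega$.

This proves the claim. When $s$ is relevant, it is monotone along $z^0,\dots,z^h$, so the $h$ ladders can be concatenated. Since $h\le3\delta$ and $(r+2)\delta\le(k+2)\delta\le(6\delta)^k$, the total cost is at most
\[
 c(z,z')+h\big((r+2)\delta+(6\delta)^k\big)\le c(z,z')+(6\delta)^{k+1}.
\]
\qed
\end{proof}

Our first main result follows by summing over the tree.

\begin{thm}\label{thm:degree}
Every iterated $2$-sum $R$ satisfies
\[
 d(R)\le\sum_{v}(6\delta_v)^{\deg v+1}.
\]
In particular, if all degrees are at most $\Delta$, then $d(R)\le C_\Delta ND^{\Delta+1}$, where $C_\Delta=(12\cdot3^\Delta)^{\Delta+1}$.
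\end{thm}

\begin{proof}
Let $\omega=1$, and root $T$ at any node. Let $R_v$ be the iterated 2-sum over the subtree with root $v$. Its port $s$ is the port of $P_v$ toward the parent of $v$; at the root we take $s=0$. Then $R_v$ is the join of $P_v$ with the polyhedra $R_u$ for the children $u$ of $v$.

Let $z,z'$ be vertices of $R$, with restrictions $z_v,z_v'\in R_v$. Replacing $z_v$ by another point of $R_v$ on the same level keeps $z$ in $R$. Hence $z_v$ is a vertex of $R_v[s(z_v)]$, and so it is anchored. The same holds for $z_v'$. Thus Lemma \ref{lem:additive} applies at every node.

A node $v$ other than the root has $\deg v-1$ children, and the second inequality of the lemma gives
\[
 \ell_{R_v}(z_v,z_v')\le\sum_{u\text{ child of }v}\ell_{R_u}(z_u,z_u')+(6\delta_v)^{\deg v+1}.
\]
If $v$ is the root, it has $\deg v$ children, and the first inequality bounds $d_R(z,z')$ by the same expression. Adding these inequalities proves the first statement. The second follows from Lemma \ref{lem:box}.
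\qed
\end{proof}

\begin{rmk}
Consider a staircase in which each stage meets at most $m\ge2$ equations, including its links. Two vertices of a slice then lie in a face with at most $2m$ nonzero variables, so $D\le m^{O(\log m)}$ by \cite{kk}. Theorem \ref{thm:degree} gives $d(R)\le N\,m^{O(\log m)}$. This is linear in the number of stages, for arbitrary coefficients and any number of columns.
\end{rmk}

\subsection{Application to Trees of Arbitrary Degree}

At a node with many children, Lemma \ref{lem:additive} is wasteful. We can instead apply it to a few of the children, and let the others follow a straight segment in $P$.

\begin{lem}\label{lem:hybrid}
Let $\omega=\delta$ and $0\le k\le r$. For admissible $z,z'\in X$, put $W:=\sum_{i>k}\ell_{Y_i}(y_i,y_i')$. Then
\[
 \ell_X(z,z')\le c(z,z')+2(1+W/\delta)(6\delta)^{k+2}+2r\delta.
\]
The same bound holds for $d_X(z,z')$ with exponent $k+1$ in place of $k+2$.
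\end{lem}

\begin{proof}
Move along $(1-\lambda)x+\lambda x'$ for $\lambda\in[0,1]$, so that all ports are monotone. For $i>k$, let $y_i$ follow a reduced ladder. If $t_i(x)=t_i(x')$, it makes its only jump, if any, at $\lambda=0$ and then stays put. These ladders have at most $W/\delta$ climbs and at most $W/\delta+r$ jumps in total. The ends of the climbs divide $[0,1]$ into $h\le1+W/\delta$ intervals. For $i\le k$, apply Lemma \ref{lem:cut}(ii) at the division points, which adds at most $hk\delta$ to the cost.

On each interval, every $y_i$ with $i>k$ stays on one rung. We freeze these and apply Lemma \ref{lem:additive} to $Y_1,\dots,Y_k$. The jumps for $i>k$ occur at the ends of the intervals, and we lift them by Lemma \ref{lem:jump} at an extra cost of $2\delta$ each. The cost of the resulting ladder exceeds $c(z,z')$ by at most
\[
 (1+W/\delta)\big((6\delta)^{k+2}+(k+2)\delta\big)+2r\delta.
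\]
For the distance, the same argument has $(6\delta)^{k+1}$ in place of $(6\delta)^{k+2}$. Both claims follow from $(k+2)\delta\le(6\delta)^{k+1}$.
\qed
\end{proof}

\begin{thm}\label{thm:log}
Let $\delta:=\max_v\delta_v$. Every iterated $2$-sum $R$ with $N$ summands satisfies
\[
 d(R)\le(108N\delta)^{\lfloor\log_2N\rfloor+1}.
\]
In particular, $d(R)\le C_N'D^{\lfloor\log_2N\rfloor+1}$, where $C'_N$ depends only on $N$.
\end{thm}

\begin{proof}
Let $\omega=\delta$ and $Z:=108N\delta$. Root $T$ at a centroid, so that every other rooted subtree has at most $N/2$ nodes. We keep the notation from the proof of Theorem \ref{thm:degree}. Let $n_v$ be the number of nodes in the subtree of $v$, and let $e_v:=\lfloor\log_2n_v\rfloor$. We show by induction that
\begin{equation}\label{eq:ind}
 \ell_{R_v}(z_v,z_v')\le n_v\delta Z^{e_v+1}.
\end{equation}
Number the children of $v$ so that $e_1\ge\dots\ge e_r$, and set $e_{r+1}:=-1$. There is a $k\in\{0,\dots,r\}$ with $e_{k+1}+1\le e_v-k$. Otherwise, $e_{k+1}\ge e_v-k$ for all such $k$. Taking $k=r$ shows that $r\ge e_v+1$, and then
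\[
 n_v\ge1+\sum_{k=0}^{e_v}2^{e_v-k}=2^{e_v+1},
\]
which is a contradiction.

Apply Lemma \ref{lem:hybrid} with this $k$. We have $k\le e_v$, and the induction hypothesis gives $1+W/\delta\le NZ^{e_v-k}$. So the excess over the cost of the children is at most
\[
 2NZ^{e_v-k}(6\delta)^{k+2}+2N\delta\le3N(6\delta)^2Z^{e_v}=\delta Z^{e_v+1}.
\]
The children cost at most $(n_v-1)\delta Z^{e_v+1}$, which proves \eqref{eq:ind}.

At the root, let $e:=\lfloor\log_2N\rfloor$. Each child has $e_i\le e-1$, so the children cost at most $N\delta Z^e$ together. The distance version of Lemma \ref{lem:hybrid}, with $k$ chosen as above, adds at most $18N\delta Z^e$. Thus $d_R(z,z')\le19N\delta Z^e\le Z^{e+1}$. The last statement follows from Lemma \ref{lem:box}.
\qed
\end{proof}

\section{Lower Bounds for the Iterated 2-Sum}\label{sec:lower}

We now show that the exponents must grow as they do in Theorems \ref{thm:degree} and \ref{thm:log}. Call a polyhedron $Y$ with port $s$ \emph{$\eta$-fine} if $s(Y)\supseteq[0,1]$ and $s$ varies by at most $\eta$ on each edge. In that case $s$ is constant on unbounded edges, so it attains its extremes at vertices, and $d(Y)\ge1/\eta$.

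We want a summand with small slice diameters whose join with fine polyhedra is much finer than they are. Fix $\eta,\eta_1,\dots,\eta_r>0$, and regard the coordinates $s,t_1,\dots,t_r$ of $\R^{r+1}$ as ports. A vector $v$ is \emph{slow} if
\[
 |s(v)|\le\eta\cdot\max\{1,\ |t_1(v)|/\eta_1,\ \dots,\ |t_r(v)|/\eta_r\}.
\]
If $v$ is slow and $|\lambda|\le1$, then $\lambda v$ is slow. For $m\ge1$, a polytope $K\subseteq\R^{r+1}$ is \emph{$m$-navigable} if it contains $(0,\dots,0)$ and $(1,\dots,1)$, and any two points of a slice of $K$ are joined within that slice by at most $m$ slow steps. These steps need not follow edges.

The first lemma turns a navigable polytope into a summand. It uses extra variables to shorten walks; for a different construction of extensions with small diameter, see \cite{kaku}.

\begin{lem}\label{lem:realize}
If an $m$-navigable polytope $K$ exists, then there is a polyhedron $P$ with ports $s,t_1,\dots,t_r$ such that
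\begin{enumerate}
\item[(i)] every slice of $P$ has diameter $O(m)$, with a constant depending only on $r$;
\item[(ii)] if each $Y_j$ is $\eta_j$-fine, then the join of $P$ with $Y_1,\dots,Y_r$ is $2\eta$-fine.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\kappa$ be the Euclidean diameter of $K$. Choose $0<\varepsilon\le1/(2r+5)$ such that $\varepsilon':=2\varepsilon(1+\kappa)$ is at most $\frac12\min\{\eta,\eta_1,\dots,\eta_r\}$. Triangulate $K$ into simplices of Euclidean diameter at most $\varepsilon$, and let $W_0$ be the vertex set of the triangulation. List all pairs of simplices $\sigma,\sigma'$ for which there are $p\in\sigma$ and $q\in\sigma'$ with $q-p$ slow. For $i=1,\dots,M$, let $W_i\subseteq W_0$ be the vertex set of the $i$-th pair. Then $|W_i|\le2r+4$, and $\operatorname{conv}W_i$ lies within distance $\varepsilon$ of each such segment $[p,q]$.

Introduce a variable $u_{i,w}$ for each $0\le i\le M$ and $w\in W_i$. Set
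\[
 \pi(u):=\sum_{i,w}u_{i,w}\,w,\qquad
 \mu_i(u):=\sum_{w}u_{i,w},\qquad
 g_i(u):=1-\frac{1-\mu_i(u)}{\varepsilon}.
\]
The ports are the coordinates of $\pi(u)$. Cover $s(K)$ by finitely many consecutive intervals $[k\eta,(k+1)\eta]$ with $k\in\mathbb Z$. On their union, choose a convex function $\varphi$ with values in $(0,1)$ that equals an affine function $\varphi_k$ on the $k$-th interval, where the $\varphi_k$ have distinct slopes. Define
\[
 P:=\Big\{(u,h):\ u\ge0,\ \sum_{i,w}u_{i,w}=1,\ \ h\ge\varphi_k(s)\text{ for all }k,\ \ h\ge g_i(u)\text{ for all }i\ge1\Big\}.
\]
We call the faces $\{h=\varphi_k(s)\}$ \emph{floors}. On the $k$-th floor, $s\in[k\eta,(k+1)\eta]$. Since $h>0$ on $P$, the equality $h=g_i(u)$ forces $\mu_i(u)>1-\varepsilon$. So it holds for at most one $i$ at any point.

\medskip
\emph{Proof of (i).} Fix a slice $P'$ of $P$, and let $K'$ be the corresponding slice of $K$. The projection of $P'$ to the variables $u$ is a polytope $U$, defined by $u\ge0$ and at most $r+2$ equations. For $p\in K'$, choose $u$ with $\mu_0(u)=1$ and $\pi(u)=p$, and let $\hat p:=(u,\varphi(s(p)))\in P'$. Distances and floors are now taken in $P'$, and constants depend only on $r$.

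(a) \emph{Two points on floors whose levels differ by at most $\eta$ are at distance $O(1)$.} The $k$-th floor is isomorphic to the part of $U$ where $k\eta\le s\le(k+1)\eta$ and $g_i\le\varphi_k(s)$ for all $i\ge1$. At most one of the latter inequalities is tight, so a vertex of the floor has at most $r+5$ nonzero variables $u_{i,w}$. Two vertices therefore lie in a face in which all but $2r+10$ of these variables vanish. In that face, the inequality for $g_i$ is redundant unless some $u_{i,w}$ remains. The face is thus given by $O(1)$ inequalities and has $O(1)$ vertices. So each floor has diameter $O(1)$. Moreover, the floors $k$ and $k+1$ share a point $\hat p$ whenever $(k+1)\eta\in s(K')$. Hence at most three floors connect the two points.

(b) \emph{Each vertex $(u,h)$ of $P'$ is at distance $O(1)$ from $\hat p$, where $p=\pi(u)$.} By (a), we may assume that the vertex is on no floor. Then exactly one lower bound on $h$ is tight, say $h=g_i(u)$, and so $u$ is a vertex of $U$. Some $u_{i,w}$ exceeds $(1-\varepsilon)/(2r+4)\ge\varepsilon$. The variable $u_{0,w}$ has the same column in the equations of $U$. Hence $u_{0,w}=0$, and shifting weight from $u_{i,w}$ to $u_{0,w}$ follows an edge of $U$. The shift leaves $\pi(u)$ and the other lower bounds on $h$ unchanged, and $g_i\le0$ once weight $\varepsilon$ has been shifted. Keeping $h=g_i(u)$, we follow an edge of $P'$ until we reach a floor, on the same level. Now apply (a).

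(c) \emph{If $p,q\in K'$ and $q-p$ is slow, then $\hat p$ and $\hat q$ are at distance $O(1)$.} Assume $s(p)\le s(q)$, and let $i$ index a pair of simplices containing $p$ and $q$. The face $G$ of $P'$ where $\mu_i=1$ and $h=g_i=1$ is a polytope with $O(1)$ vertices. Its image under $\pi$ contains $p$ and $q$ and lies within distance $\varepsilon$ of $[p,q]$. So the vertices of $G$ that minimize and maximize $s$ have levels within $\varepsilon\le\eta$ of $s(p)$ and $s(q)$, respectively. The claim follows from (a) and (b).

Statements (b) and (c), together with navigability, give $d(P')=O(m)$.

\medskip
\emph{Proof of (ii).} For each $\lambda\in[0,1]$, the join has a point at which all ports equal $\lambda$. Let $\Gamma$ be an edge of the join on which $s$ is not constant, and let $z$ be in its relative interior. No nonzero direction that keeps $s$ constant can be followed both ways from $z$. This has two consequences.

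First, each component $y_j$ of $z$ is a vertex of its slice of $Y_j$. The smallest face of $Y_j$ containing it is thus a rung, and this rung contains the $Y_j$-components of all points of $\Gamma$. So $t_j$ varies by at most $\eta_j$ on $\Gamma$.

Second, some lower bound on $h$ is tight at $z$, and hence on $\Gamma$. If $\Gamma$ lies on a floor, then $s$ varies by at most $\eta$. Otherwise $\mu_i>1-\varepsilon$ on $\Gamma$ for some $i\ge1$. Then $\pi(\Gamma)$ lies within distance $\varepsilon(1+\kappa)$ of a segment $[p,q]$ with $q-p$ slow. The difference $v$ of two points of $\pi(\Gamma)$ is therefore within distance $\varepsilon'$ of a slow vector $v'$. We get $|t_j(v')|\le\eta_j+\varepsilon'\le\frac32\eta_j$ for all $j$, and so $|s(v)|\le\frac32\eta+\varepsilon'\le2\eta$.
\qed
\end{proof}

Next, we construct navigable polytopes. The ports will be the values of a polynomial at nearby points, so that fixing more ports leaves less and less room for $s$. For $\beta_1\ge\dots\ge\beta_r\ge0$, define
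\begin{equation}\label{eq:gamma}
 \gamma_j:=1-\beta_j+\sum_{l<j}(\beta_l-\beta_j).
\end{equation}

\begin{lem}\label{lem:navigable}
Fix $r\ge0$, numbers $\beta_j$ as above, $a\ge1$, and $0<E\le1+\sum_j\beta_j$. For $n\ge2$, let $\eta:=an^{-E}$ and $\eta_j:=an^{-(E-\gamma_j)}$. Then there is an $O(n\log n)$-navigable polytope, with a constant independent of $n$.
\end{lem}

\begin{proof}
Let $\xi_j:=jn^{-\beta_j}$, so that $0<\xi_1<\dots<\xi_r\le r$. Identify $\R^{r+1}$ with the space of real polynomials $p$ of degree at most $r$ through $s(p)=p(0)$ and $t_j(p)=p(\xi_j)$. Let $\|p\|$ be the Euclidean norm of the coefficient vector, and let $B$ be its unit ball. Choose a polytope $K$ with
\[
 B\subseteq K\subseteq\sqrt{1+\eta^2}\,B.
\]
It contains the constant polynomials $0$ and $1$. A vector $v$ is slow if $v(0)=0$ or $\|v\|\le\eta$. In particular, one step suffices in any slice that fixes $s$.

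Consider a nonempty slice $K\cap L$, where the affine space $L$ fixes $t_l$ for $l\in F\subseteq\{1,\dots,r\}$. The directions of $L$ are the multiples of $\Pi(\xi):=\prod_{l\in F}(\xi-\xi_l)$ of degree at most $r$. As $\Pi$ is monic with bounded coefficients, long division gives a constant $C$, depending only on $r$, such that
\begin{equation}\label{eq:div}
 |v(0)|\le C\,|\Pi(0)|\,\|v\|\quad\text{for every direction $v$ of $L$.}
\end{equation}
If $F=\{1,\dots,r\}$, then $|\Pi(0)|\le r!\,n^{1-E}\le r!\,n\eta$. So every direction of norm at most $1/(Cr!\,n)$ is slow, and $O(n)$ steps along a straight segment suffice.

Otherwise, let $j$ be the least index outside $F$. We have $\xi_j/\xi_l-1\ge n^{\beta_l-\beta_j}/r$ for $l<j$, and $1-\xi_j/\xi_l\ge1/r$ for $l>j$. Multiplying over $l\in F$ gives
\begin{equation}\label{eq:steep}
 |\xi_j\,\Pi(\xi_j)|\ge r^{-r}n^{\gamma_j-1}|\Pi(0)|.
\end{equation}
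Given a direction $v$ of $L$, define
\[
 w(\xi):=\pm\,Cr^rn\|v\|\cdot\xi\,\Pi(\xi),
\]
with the sign chosen so that $v(\xi_j)w(\xi_j)\ge0$. Since $|F|<r$, this is a direction of $L$, and $\|w\|\le C'n\|v\|$ for a constant $C'$. The vector $-w$ is slow because $w(0)=0$. The vector $v+w$ is slow as well, because \eqref{eq:div} and \eqref{eq:steep} give
\[
 |(v+w)(0)|=|v(0)|\le n^{-\gamma_j}|w(\xi_j)|\le\frac{\eta}{\eta_j}\,|(v+w)(\xi_j)|.
\]
So we can go from $p$ to $p+v$ in two slow steps, by way of $p-w$, whenever these three points lie in the slice.

Let $o$ be the point of $L$ of least norm, and let $\rho:=\max\{0,1-\|o\|^2\}^{1/2}$. Every $p\in K\cap L$ satisfies $\|p-o\|\le\rho+\eta$. If $\rho\le\eta$, then four steps of norm at most $\eta$ join any two points of the slice. Otherwise, the slice contains the ball of radius $\rho$ about $o$ in $L$, and it suffices to reach $o$ from any $p$ in the slice.

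Call $\rho-\|p-o\|$ the \emph{depth} of $p$. At most two steps of norm at most $\eta$ toward $o$ lead to depth at least $\eta$. From a point $p$ of depth $b>0$, let $v$ point toward $o$ and have norm $\min\{b/(C'n),\|p-o\|\}$. Then $\|w\|\le b$, so $p-w$ lies in the slice. Thus two slow steps either reach $o$ or multiply the depth by $1+1/(C'n)$. As $\eta\ge n^{-E}$ and $\rho\le1$, we arrive at $o$ after $O(n\log n)$ steps.
\qed
\end{proof}

It remains to apply the two lemmas recursively.

\begin{thm}\label{thm:lower}
In each of the following cases, there is a tree $T$ such that $d(R)/D^{\theta}$ is unbounded over the iterated $2$-sums $R$ over $T$.
\begin{enumerate}
\item[(i)] $\Delta\ge2$, $0\le\theta<\Delta+\frac1{\Delta+1}$, and $T$ is required to have maximum degree at most $\Delta$.
\item[(ii)] $N\ge2$, $0\le\theta<\frac13\ln N$, and $T$ is required to have at most $N$ nodes.
\end{enumerate}
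In particular, no polynomial in $N$ and $D$ bounds the diameter of all iterated $2$-sums.
\end{thm}

\begin{proof}
Say that a rooted tree \emph{attains} $E\in\R$ if, for every $n\ge2$, it carries an iterated 2-sum, with one additional port on the root summand, such that the sum is $O(n^{-E})$-fine for that port and all slices of all summands have diameter $O(n\log n)$. The constants may depend on anything but $n$. These sums have $d(R)=\Omega(n^E)$ and $D=O(n\log n)$. So it suffices to attain some $E>\theta$.

By Lemmas \ref{lem:realize} and \ref{lem:navigable} with $r=0$, a single node attains $1$, and hence every $E\le1$. For general $r$, the same lemmas with $a$ large enough give the following rule.
\begin{quote}
If $0<E\le1+\sum_j\beta_j$ and $T_j$ attains $E-\gamma_j$ for $j=1,\dots,r$, then a new root with subtrees $T_1,\dots,T_r$ attains $E$.
\end{quote}

(i) Fix $0<\gamma<1$. Take $r=\Delta-1$ and $\beta_j=1-\gamma$, so that $\gamma_j=\gamma$ for all $j$. Each use of the rule raises the exponent by $\gamma$, up to the limit $1+\sum_j\beta_j=\Delta-(\Delta-1)\gamma$. So a finite tree in which every node has at most $\Delta-1$ children attains this limit.

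Now use the rule once more, with $r=\Delta$ copies of that tree and $\beta_j=\Delta/(\Delta+1)$. Here $\gamma_j=\frac1{\Delta+1}$ and $1+\sum_j\beta_j=\Delta+\frac1{\Delta+1}$. The resulting tree has maximum degree $\Delta$ and attains $\Delta+\frac1{\Delta+1}-(\Delta-1)\gamma$. This exceeds $\theta$ when $\gamma$ is small.

(ii) We show by induction on $\lceil3E\rceil$ that every $E$ is attained by a tree with at most $\max\{1,e^{3E}\}$ nodes. This is clear for $E\le1$. For $E>1$, take $r=\lfloor e^{3(E-1)/2}\rfloor$ and $\beta_j=2/(3j)$. Then $\sum_j\beta_j\ge\frac23\ln(r+1)\ge E-1$, and \eqref{eq:gamma} gives
\[
 \gamma_j=\frac13+\frac23\sum_{l<j}\frac1l\ \ge\ \frac{1+2\ln j}{3}.
\]
By the rule and the induction hypothesis, $E$ is attained by a tree with at most
\[
 1+r+\sum_{j=1}^re^{3(E-\gamma_j)}\le\Big(\frac2{e^3}+\frac{\pi^2}{6e}\Big)e^{3E}<e^{3E}
\]
nodes. Finally, take $E=\frac13\ln N$.
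\qed
\end{proof}

\section{Applications to 3-Sums}\label{sec:3sum}

A 3-sum polyhedron can be written with two linking equations \cite[Section 3]{bgl}. So it has the form
\[
 R=\{(x,y)\in P\times Q:\ \tau_P(x)=\tau_Q(y)\}
\]
with affine maps $\tau_P,\tau_Q$ into $\R^2$. In \cite{bgl}, distances are bounded for certain pairs of its vertices. Let $D^*\ge1$ bound the diameters of $P\cap\tau_P^{-1}(L)$ and $Q\cap\tau_Q^{-1}(L)$ for all affine subspaces $L\subseteq\R^2$, including lines that are not parallel to an axis. In terms of this parameter, all pairs can be treated. As for Minkowski sums \cite{dp}, however, a bound cannot involve only diameters.

\begin{thm}
If the $3$-sum $R$ has $f$ facets, then $d(R)=O(f\,(D^*)^2)$. There are $3$-sums with $D^*=O(1)$ whose diameter is arbitrarily large and at least $(f-2)/4$.
\end{thm}

\begin{proof}
Given vertices $(x,y)$ and $(x',y')$, choose a line $L$ through $\tau_P(x)$ and $\tau_P(x')$. The part $R_L$ of $R$ that lies over $L$ is a 2-sum of $P\cap\tau_P^{-1}(L)$ and $Q\cap\tau_Q^{-1}(L)$. By Theorem \ref{thm:degree}, the two vertices are joined in $R_L$ by $O((D^*)^2)$ edges. As $R_L$ is cut out of $R$ by one equation, each of these edges lies in a face of $R$ of dimension at most two. Such a face has diameter at most $f$. This proves the upper bound.

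For the examples, let $S$ be the standard simplex with vertices $e_0,\dots,e_m$, and let $t(u):=\sum_jju_j$. Let $\varphi:[0,m]\to(-1,0)$ be convex and piecewise linear, with breakpoints exactly at the integers. Set
\[
 P:=\{(u,h):u\in S,\ \varphi(t(u))\le h\le1\},\qquad Q:=\{(u,h):(u,-h)\in P\},
\]
and let $\tau_P=\tau_Q=(t(u),h)$. In $R$ we have $\varphi(t)\le h\le-\varphi(t)$, so $f\le4m+2$. On an edge of $R$ along which $t$ varies, one of the linear bounds on $h$ is tight, which confines $t$ to a unit interval. Hence $d(R)\ge m$.

A restriction of $S$ to an interval of values of $t$ has diameter $O(1)$, because its vertices have at most two nonzero coordinates. The part of $P$ over a point or a line is isomorphic to such a restriction or to a prism over one. Finally, every vertex of $P$ lies on the top facet $h=1$ or on the bottom facet over some interval $[j,j+1]$. These facets are also isomorphic to such restrictions, and the edge $\{u=e_j\}$ joins that bottom facet to the top. The same holds for $Q$, so $D^*=O(1)$.
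\qed
\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

Ladders carry enough information through a 2-sum that their costs add up along a tree. As a result, the diameter of an iterated 2-sum of bounded degree is linear in the number of summands and polynomial in their diameters. For $\Delta\ge2$, the best exponent lies between $\Delta+\frac1{\Delta+1}$ and $\Delta+1$. For $N$ summands on an arbitrary tree, it lies between $\frac13\ln N$ and $\lfloor\log_2N\rfloor+1$. We have not determined either exponent exactly. The first case to settle is the staircase, where the range is $[7/3,3]$.

Our lower bounds concern the parameters $D$ and $D^*$, for which only the linking right-hand sides vary. We do not know whether they persist when all right-hand sides vary, as in \cite{bgl}. The summands in Section \ref{sec:lower} also have very many facets, so they do not bear on the polynomial Hirsch conjecture.

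Finally, one may ask for an analogue of Theorem \ref{thm:degree} in which each link carries two or more equations. Section \ref{sec:3sum} shows that $D^*$ alone is then not enough. It would be interesting to know whether such a staircase has a diameter that is polynomial in the number of stages, the size of a stage, and the diameters of its slices.

\end{document}
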